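# Sparsity Analysis of Learning Algorithms for Quantile Regression: Optimal Rates with a Vanishing Fraction of Support Vectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many support vectors are needed to learn a quantile regression function. We allow every randomized algorithm whose output is unchanged when any collection of non-support points is deleted. For Sobolev kernels with capacity exponent $s$ and noise of type $q$, the best error attainable with $m$ observations and $k$ support vectors has exact order $m^{-1/(2q-2+s)}+k^{-1/(q-1+s)}$, and an efficient algorithm attains it. The same upper bound holds for general Mercer kernels under a two-sided noise condition. Thus the optimal learning rate requires only a polynomially vanishing fraction of support vectors, without any symmetry of the noise. The main tool uses branching processes to minimize an empirical risk to accuracy $1/k$ with $k$ support vectors, where subsampling gives $1/\sqrt k$. As an application, we find the optimal size of randomized stable compression schemes for agnostic classification up to a logarithm.

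## 1. Introduction and Motivation

This paper concerns the balance between approximation and sparsity in support vector regression and quantile regression.

Let $X$ be a compact metric space and $K$ a Mercer kernel on $X$ with reproducing kernel Hilbert space $\mathcal H_K$. Write $K_x=K(x,\cdot)$. A sample $\mathbf z=\{z_i=(x_i,y_i)\}_{i=1}^m$ is drawn independently from a probability measure $\rho$ on $Z=X\times\mathbb R$ with marginal $\rho_X$. For $0<\tau<1$, the *quantile regression function* $f_{\rho,\tau}$ assigns to $x$ a $\tau$-quantile of $\rho(\cdot|x)$.

Xiang, Hu and Zhou [1] studied the regularization scheme
$$
f^{(\epsilon)}_{\mathbf z}=\arg\min_{f\in\mathcal H_K}\Big\{\frac1m\sum_{i=1}^m\psi_\tau^\epsilon(f(x_i)-y_i)+\lambda\|f\|_K^2\Big\}\tag{1.1}
$$
with the $\epsilon$-insensitive pinball loss $\psi_\tau^\epsilon(u)=(1-\tau)(u-\epsilon)_++\tau(-u-\epsilon)_+$. The case $\tau=1/2$ is Vapnik's support vector regression [2]. The case $\epsilon=0$, with loss $\psi_\tau=\psi_\tau^0$, is kernel quantile regression [3].

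The purpose of $\epsilon$ is sparsity. The points with $|f_{\mathbf z}^{(\epsilon)}(x_i)-y_i|\ge\epsilon$ are the *support vectors*, and the solution is a kernel expansion over them. Moreover, any of the other terms can be removed from the sum in (1.1) without changing the solution, since they vanish near the minimizer of a strictly convex function.

A fixed $\epsilon$ biases the estimate in general, so the learning rates of [1] are proved for $\epsilon=m^{-\beta}$. Sparsity is then lost. Indeed, a point that is not a support vector lies within $\epsilon$ of the solution computed without it. If the conditional densities are bounded by $B$, the expected number of support vectors is therefore at least $(1-2B\epsilon)m$. See [4] for asymptotic counts at fixed $\epsilon$. One can force $k$ support vectors by training on only $k$ observations, but then one obtains only the accuracy of $k$ observations.

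We ask whether this is a defect of (1.1) or a price that every algorithm with support vectors must pay. In the standard case of a density bounded away from zero near the quantile, accuracy $\delta$ requires about $\delta^{-2-s}$ observations, where $s$ is the capacity exponent of the kernel. We show that it requires about $\delta^{-1-s}$ support vectors, and that this many suffice. Hence a rate-optimal algorithm need keep only a fraction of the sample comparable to its own error.

## 2. Main Results on Sparsity and Approximation

We assume throughout that $|f_{\rho,\tau}|\le1$. The response itself may be unbounded. All algorithms and selections are taken to be measurable. Write $[m]=\{1,\dots,m\}$ and $\mathbf z_I=\{(i,z_i):i\in I\}$ for $I\subseteq[m]$.

**Definition 2.1.** An algorithm for sample size $m$ uses a random seed independent of the sample. It assigns to every subsample $\mathbf z_I$ an output $\mathcal A(\mathbf z_I)$ and a set $T(\mathbf z_I)\subseteq I$. It is *stable* if, for every seed and every $\mathbf z$,
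$$
T(\mathbf z_I)\subseteq I'\subseteq I\quad\Longrightarrow\quad \mathcal A(\mathbf z_{I'})=\mathcal A(\mathbf z_I),\quad T(\mathbf z_{I'})=T(\mathbf z_I).\tag{2.1}
$$
The points indexed by $T(\mathbf z)$ are its *support vectors*.

For each seed this is the stability property of sample compression schemes [5–7]. Randomized stable schemes were considered in [8]. Scheme (1.1), with its factor $1/m$ held fixed, is stable. Property (2.1) asks for much more than a short expansion. Nyström methods [9], for example, give short expansions whose coefficients depend on every observation.

Probabilities and expectations below refer to both the sample and the seed.

### 2.1. Quantile Regression with Sobolev Kernels

We use the noise condition of [1, 3], in an equivalent normalization.

**Definition 2.2.** Let $p\in(0,\infty]$ and $q\in(1,\infty)$. The measure $\rho$ has a *$\tau$-quantile of $p$-average type $q$* if there are numbers $b_x>0$, with $x\mapsto1/b_x$ in $L^p_{\rho_X}$, such that for $t^*=f_{\rho,\tau}(x)$ and $0\le u\le2$,
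$$
\rho\big((t^*-u,t^*)\,|\,x\big)\ge b_xu^{q-1},\qquad \rho\big((t^*,t^*+u)\,|\,x\big)\ge b_xu^{q-1}.\tag{2.2}
$$

In some statements we also use the reverse inequality, averaged over $x$:
$$
\rho\{(x,y):|y-f_{\rho,\tau}(x)|\le u\}\le Bu^{q-1},\qquad u>0.\tag{2.3}
$$
For instance, additive Gaussian noise satisfies both conditions with $q=2$ and $p=\infty$.

For integers $1\le k\le m$ and a capacity exponent $s>0$, put
$$
\delta_{m,k}=\max\big\{m^{-1/(2q-2+s)},\ k^{-1/(q-1+s)}\big\}.\tag{2.4}
$$
We call $K$ a *Sobolev kernel* if $X=[0,1]^n$ and $\mathcal H_K=W_2^\sigma(X)$, with equivalent norms, for an integer $\sigma>n/2$. In this case $s=n/\sigma$.

**Theorem 2.3.** *Let $K$ be a Sobolev kernel and let $\rho_X$ have a density bounded above and away from zero. Assume that $\|f_{\rho,\tau}\|_K\le R$ and that $\rho$ has a $\tau$-quantile of $p$-average type $q$. Let $1\le p^*\le2$ with $p^*<p(q-1)$. For all $1\le k\le m$ there is a stable algorithm with at most $k$ support vectors whose output $f_{\mathbf z}\in\operatorname{span}\{K_{x_i}:i\in T(\mathbf z)\}$ satisfies*
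$$
\mathbf E\,\|f_{\mathbf z}-f_{\rho,\tau}\|_{L^{p^*}_{\rho_X}}^{p^*}\le C\,\delta_{m,k}^{\,p^*}.\tag{2.5}
$$
*The algorithm depends only on $m,k,K,R,\tau,q,p^*$. It uses an expected number of arithmetic operations and Poisson draws polynomial in $m$, followed by one convex program in at most $k$ variables. The constant $C$ depends only on $K,R,p,q,p^*$, the density bounds and $\|1/b_x\|_{L^p_{\rho_X}}$.*

When $q=2$ and $p>1$, the exponent $p^*=2p/(p+1)$ used in [1] is admissible. The next theorem shows that neither term of (2.4) can be improved.

**Theorem 2.4.** *Let $K$ be a Sobolev kernel and let $R,p^*>0$ and $q>1$. There are $b,B>0$, depending only on $q$ and $\tau$, and $c>0$, independent of $m$ and $k$, with the following property. Let $\mathcal M$ be the set of measures with uniform marginal, $|y|\le1$ and $\|f_{\rho,\tau}\|_K\le R$ that satisfy (2.2) with $b_x=b$ and (2.3). If a stable algorithm has $\mathbf E|T(\mathbf z)|\le k$ for all $\rho\in\mathcal M$, then for some $\rho\in\mathcal M$ its output satisfies*
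$$
\operatorname{Prob}\big\{\|f_{\mathbf z}-f_{\rho,\tau}\|_{L^{p^*}_{\rho_X}}\ge c\,\delta_{m,k}\big\}\ge\tfrac14.\tag{2.6}
$$

So the least number of support vectors compatible with the optimal rate has exact order
$$
k\asymp m^{(q-1+s)/(2q-2+s)}.\tag{2.7}
$$
For $n=1$ and $\sigma=q=2$, the classical rate $m^{-2/5}$ is attained with $m^{3/5}$ support vectors, and not with fewer in order of magnitude.

### 2.2. General Mercer Kernels

Let $B_R=\{f\in\mathcal H_K:\|f\|_K\le R\}$, and let $\mathcal N(B_1,u)$ be the covering number of $B_1$ in $C(X)$ at radius $u$. The capacity condition of [1] is
$$
\log\mathcal N(B_1,u)\le C_su^{-s},\qquad u>0.\tag{2.8}
$$

**Theorem 2.5.** *Assume (2.8) with $s>0$, and let $\rho_X$ be arbitrary. Suppose that $\|f_{\rho,\tau}\|_K\le R$, that (2.2) holds with $b_x\ge b>0$, and that (2.3) holds. For all $1\le k\le m$ there is a stable algorithm, depending only on $m,k,K,R,\tau,q,s$, with at most $k$ support vectors, whose output $f_{\mathbf z}\in\operatorname{span}\{K_{x_i}:i\in T(\mathbf z)\}$ satisfies*
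$$
\mathbf E\int_X|f_{\mathbf z}-f_{\rho,\tau}|^{q-1}d\rho_X\le C\,\delta_{m,k}^{\,q-1}.\tag{2.9}
$$
*The constant $C$ depends only on $K,R,q,s,C_s,b,B$.*

Sobolev kernels satisfy (2.8) with $s=n/\sigma$ [10], so Theorem 2.4 shows that (2.9) is optimal under these assumptions. For a $C^\infty$ kernel on a Euclidean domain, $s$ can be arbitrarily small (see [1]). With $q=2$ we then get $L^1$ error $O(m^{\eta-1/2})$ with $m^{1/2+\eta}$ support vectors, for every $0<\eta<1/2$.

For $p=\infty$, $q\ge2$ and $s<2$, the first term of (2.4) is the rate obtained in [3], in $L^q_{\rho_X}$, for (1.1) with $\epsilon=0$. Running that method on $k$ observations gives $k^{-1/(2q-2+s)}$. The second term of (2.4) replaces $2q-2$ by $q-1$.

The algorithm of Theorem 2.5 searches through nets and is not efficient. We do not know whether it can be made efficient, or whether (2.3) can be dropped, for general kernels.

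### 2.3. Comparison with Subsampling and Sample Compression

Both upper bounds rest on the following result, which holds for every data set.

**Theorem 2.6.** *Let $\ell_1,\dots,\ell_M:Z\to[0,1]$ and $k\ge1$. There is a stable algorithm with at most $k$ support vectors and output $\hat a\in[M]$ with the following property. For every $\mathbf z$ and every nonempty $I$, writing $L(a)=|I|^{-1}\sum_{i\in I}\ell_a(z_i)$,*
$$
\operatorname{Prob}\Big\{L(\hat a)-\min_aL(a)>\frac tk\Big\}\le11Me^{-t/8},\qquad t\ge0.\tag{2.10}
$$
*In particular, $\mathbf EL(\hat a)-\min_aL(a)\le8\log(30M)/k$. The expected number of operations is $O(Mk^3m\log(2m))$.*

Minimizing over a random subsample of size $k$ guarantees only the order $\sqrt{\log M/k}$. For fixed $M$, therefore, $k$ support vectors do the work of $k^2$ observations. The same gain holds in classification.

**Theorem 2.7.** *Let $\mathcal C$ be a class of binary classifiers of VC dimension $d\ge1$, and let $2d\le k\le m$. There is a stable algorithm with at most $k$ support vectors whose expected misclassification error exceeds the infimum over $\mathcal C$ by at most*
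$$
C\Big(\sqrt{\frac dm}+\frac dk\log\frac{ek}d\Big)\tag{2.11}
$$
*for every distribution. Every stable algorithm with at most $k$ support vectors has expected excess error at least $c(\sqrt{d/m}+d/k)$ for some distribution. The constants $c,C>0$ are absolute.*

Thus excess error $\delta$ needs a stable compression set of size between $d/\delta$ and $(d/\delta)\log(1/\delta)$ in order, although it needs $d/\delta^2$ observations. The papers [5–8] use stability to derive generalization bounds. We are not aware of an earlier determination of the size that stability forces on noisy data.

Several ingredients have precedents.

- Taking the first available object in a random list is the principle of min-wise hashing [11].
- Sharp thresholds of random monotone formulas appear in [12], and the approximation of majority by formulas with short certificates in [13].
- Bound (2.10) has the form of the guarantee for the exponential mechanism of differential privacy [14]. Related trade-offs are known for unlearning by total variation stability [15]. These notions control the law of the output and do not provide a set $T$ satisfying (2.1).
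- From the privacy literature we also borrow packing lower bounds [16], localization in stages [17], and the construction of a cover from a few points [18].
- Local polynomial quantile regression goes back to [19].

## 3. Branching Tests and Stable Selection

We first record how stable algorithms can be combined.

**Lemma 3.1.** *A stable algorithm remains stable when it is applied only to the pairs $(i,z_i)$ lying in a prescribed subset of $[m]\times Z$. Suppose that finitely many stable algorithms are run in succession, each with its own seed and each determined by the outputs of its predecessors. Then any function of their outputs, with the union of their supports, is a stable algorithm.*

*Proof.* The first claim is immediate from (2.1). For the second, delete points outside the union of the supports. The first algorithm returns the same output and support. Hence the same second algorithm is run, and it too returns the same output and support. Continue by induction. $\square$

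Two trivial stable algorithms will be used. One returns its whole input, all of which is support. The other returns the point of smallest index, if there is one, with that point as its only support vector.

We now construct a test that compares a sum over the whole input with a threshold, and certifies a positive answer with only $k$ points. Fix $u:Z\to[1,2]$ and $\theta>0$. A *word* of length $h$ is a sequence
$$
w=(r;(i_1,l_1),\dots,(i_h,l_h)),\qquad r\in\{0,\dots,k\},\quad i_1,\dots,i_h\in[m],\quad l_1,\dots,l_h\in\{1,2,\dots\}.
$$
We call $i_1,\dots,i_h$ its indices. The seed consists of independent unit-rate Poisson counting processes $\Pi_{w,i}$, one for each word $w$ and each $i\in[m]$. Their values are generated only when needed.

On input $\mathbf z_I$, the $k+1$ words of length zero are *present*. The extension of a present word $w$ by $(i,l)$ is present if
$$
i\in I\quad\text{and}\quad l\le\Pi_{w,i}\big(u(z_i)/\theta\big).
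$$
The test *succeeds* if some word of length $k$ is present. By construction, for $I'\subseteq I$,
$$
w\text{ is present for }\mathbf z_{I'}\iff w\text{ is present for }\mathbf z_I\text{ and all its indices lie in }I'.\tag{3.1}
$$

**Lemma 3.2.** *Let $I\ne\emptyset$ and $\mu=\theta^{-1}\sum_{i\in I}u(z_i)$. The test succeeds with probability at most $2\mu^{k/2}$. If $\mu\ge1$, it succeeds with probability at least $1-1/e$. One can find the lexicographically first present word of length $k$, or establish that there is none, with $O(k^2m)$ expected operations.*

*Proof.* The present words form $k+1$ independent Galton–Watson trees with Poisson offspring of mean $\mu$. The probability $p_h$ that one tree reaches depth $h$ satisfies $p_0=1$ and $p_{h+1}=1-e^{-\mu p_h}$. From
$$
\frac1t+\frac12\le\frac1{1-e^{-t}}\le\frac1t+1,\qquad t>0,
$$
we obtain by induction
$$
\frac12\sum_{l=0}^h\mu^{-l}\le\frac1{p_h}\le\sum_{l=0}^h\mu^{-l}.\tag{3.2}
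$$
The arithmetic–geometric mean inequality gives $\sum_{l=0}^k\mu^{-l}\ge(k+1)\mu^{-k/2}$. So the success probability is at most $(k+1)p_k\le2\mu^{k/2}$. If $\mu\ge1$, then $p_k\ge1/(k+1)$, and all the trees fail with probability at most $1/e$.

Run a depth-first search in lexicographic order, stopping at the first word of length $k$. Each visited word costs $O(m)$ operations. If $\mu\le1$, the expected number of present words of each length is at most $k+1$. If $\mu>1$, each newly visited word of length $h$ leads to depth $k$ with conditional probability $p_{k-h}\ge1/(k+1)$, and this ends the search. In both cases at most $k+1$ words of each length are visited on average. $\square$

*Proof of Theorem 2.6.* Put $u_a=2-\ell_a$ and $\theta_j=2me^{-2j/k}$ for $j\ge0$. Run independent tests with parameters $(u_a,\theta_j)$, in lexicographic order of $(j,a)$, until one succeeds. Output its $a$, and let $T$ be the set of indices of its first present word of length $k$. If $I$ is empty or no test succeeds, output $1$ with $T=\emptyset$.

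Clearly $|T|\le k$. By (3.1), deleting points outside $T$ keeps the chosen word present and makes no new word present in any test. So the algorithm is stable.

Let $U_a=\sum_{i\in I}u_a(z_i)$ and $U^*=\max_aU_a\in[1,2m]$. Let $j^*$ be the first $j$ with $\theta_j\le U^*$, so that $\theta_{j^*}\ge U^*e^{-2/k}$. Fix an integer $r\ge1$. Each test of a maximizing $a$ with $j\ge j^*$ has $\mu\ge1$. By Lemma 3.2, the search stops at some $j\le j^*+r-1$ except with probability $e^{-r}$.

Call $a$ *bad* if $U_a\le U^*e^{-4r/k}$. For a bad $a$ and $j=j^*+r-1-l$ with $l\ge0$, we have $\mu\le e^{-2(r+l)/k}$. That test succeeds with probability at most $2e^{-r-l}$. Sum over $l$ and over the at most $M-1$ bad values. We find that $\hat a$ is bad with probability at most
$$
e^{-r}+\frac{2(M-1)e^{-r}}{1-1/e}\le4Me^{-r}.
$$
If $\hat a$ is not bad, then $U^*\le2|I|$ gives
$$
L(\hat a)-\min_aL(a)=\frac{U^*-U_{\hat a}}{|I|}\le2\big(1-e^{-4r/k}\big)\le\frac{8r}k.
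$$
Taking $r=\lfloor t/8\rfloor$ proves (2.10) for $t\ge8$, and for $t<8$ the bound is trivial. Integration gives the bound in expectation.

Finally, the expected number of tests is at most $M(j^*+2)=O(Mk\log(2m))$. Whether a test is run is independent of its own seed, so Lemma 3.2 gives the operation count. $\square$

**Corollary 3.3.** *Suppose that the input consists of $m'$ independent points with a common law $P$, and let $\Delta=\int\ell_{\hat a}\,dP-\min_a\int\ell_a\,dP$. Then*
$$
\operatorname{Prob}\{\Delta>t\}\le11Me^{-kt/16}+2Me^{-m't^2/8},\qquad t\ge0,\tag{3.3}
$$
*and, for $m'\ge1$,*
$$
\mathbf E\Delta\le\frac{8\log(30M)}k+\sqrt{\frac{2\log(2M)}{m'}}.\tag{3.4}
$$

*Proof.* Bound (3.3) is trivial for $m'=0$. Otherwise,
$$
\Delta\le L(\hat a)-\min_aL(a)+2\max_a\Big|L(a)-\int\ell_a\,dP\Big|.
$$
Apply Theorem 2.6, together with Hoeffding's inequality and its maximal form. $\square$

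## 4. Obtaining Learning Rates by Successive Localization

The selection error in Theorem 2.6 is proportional to the range of the losses. We therefore proceed in stages, with corrections of shrinking size.

Let $F_x$ be the distribution function of $\rho(\cdot|x)$. For bounded $f$ and $g$,
$$
\mathcal E(f,g):=\int_Z\big[\psi_\tau(f(x)-y)-\psi_\tau(g(x)-y)\big]d\rho=\int_X\int_{g(x)}^{f(x)}(F_x(t)-\tau)\,dt\,d\rho_X.\tag{4.1}
$$
The integrand $F_x(t)-\tau$ is nondecreasing in $t$. By (2.2), for $0<u\le2$,
$$
F_x(f_{\rho,\tau}(x)+u)-\tau\ge b_xu^{q-1},\qquad\tau-F_x(f_{\rho,\tau}(x)-u)\ge b_xu^{q-1}.\tag{4.2}
$$
Both left sides are at most $\rho(\{y:|y-f_{\rho,\tau}(x)|\le u\}\,|\,x)$.

In this section $\delta=\delta_{m,k}$, so that
$$
k\delta^s\ge\delta^{1-q},\qquad m\delta^s\ge\delta^{2-2q}.\tag{4.3}
$$
The letters $c,C$ denote positive constants of the kind allowed in the theorem being proved. We may assume that $\delta$ is below a constant depending only on $K,q,s$. Otherwise the output $0$, with empty support, suffices.

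Let $J$ be the least integer with $2^{-J}\le\delta$. Put $e_j=2^{2-j}$ for $j\ge1$, and for $1\le j\le J$ put
$$
\zeta_j=2^{J-j},\qquad w_j=\frac1{4(J-j+1)^2}.
$$
Then $2\zeta_j\delta\le e_j\le4\zeta_j\delta$, $e_{J+1}\le2\delta$ and $\sum_jw_j<1/2$. For any $a,a'>0$,
$$
\sum_{j=1}^Jw_j^{-a}\zeta_j^{-a'}\le C(a,a').\tag{4.4}
$$
Fix disjoint blocks $I_1,\dots,I_J\subseteq[m]$ with $|I_j|=\lfloor w_jm\rfloor$. Since $J=O(\log(1/\delta))$, (4.3) shows that for small $\delta$ every number rounded down in this section is at least $1$. Rounding therefore loses at most a factor $2$.

We begin with the general result.

*Proof of Theorem 2.5.*

**The stages.** Put $u_j=\zeta_j^{1/(2q)}\delta\le1$. By (2.8), the set $\{f\in B_R:\|f\|_\infty\le1\}$ has a $u_j$-net $\mathcal G_j$ in $C(X)$, consisting of functions with values in $[-1,1]$, such that
$$
\log(30|\mathcal G_j|)\le C\delta^{-s}\zeta_j^{-s/(2q)}.\tag{4.5}
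$$
Start with $f_0=0$. At stage $j$, let $[g]_j(x)$ be the point of the interval $[f_{j-1}(x)-e_j,f_{j-1}(x)+e_j]$ nearest to $g(x)$. Apply Theorem 2.6 on the block $I_j$, with $\lfloor w_jk\rfloor$ support vectors, to the losses
$$
\ell_g(x,y)=\frac12+\frac{\psi_\tau([g]_j(x)-y)-\psi_\tau(f_{j-1}(x)-y)}{2e_j}\in[0,1],\qquad g\in\mathcal G_j.
$$
If $\hat g$ is selected, put $f_j=[\hat g]_j$. Every $f_j$ takes values in $[-1,1]$.

**The error of one stage.** Let $D_j=\mathcal E(f_j,[f_{\rho,\tau}]_j)$, and choose $g\in\mathcal G_j$ with $\|g-f_{\rho,\tau}\|_\infty\le u_j$. The interval between $[g]_j(x)$ and $[f_{\rho,\tau}]_j(x)$ is either a single point or part of the interval between $g(x)$ and $f_{\rho,\tau}(x)$. Hence (4.1) and (2.3) give $\mathcal E([g]_j,[f_{\rho,\tau}]_j)\le Bu_j^q$.

The points of $I_j$ are independent of $f_{j-1}$. By (3.4), (4.3) and (4.5),
$$
\frac{\mathbf ED_j}{e_j}\le C\delta^{q-1}\big(\zeta_j^{-1/2}+w_j^{-1}\zeta_j^{-s/(4q)}\big).\tag{4.6}
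$$

Put $r_j=|f_j-[f_{\rho,\tau}]_j|$. Since $[f_{\rho,\tau}]_j(x)$ lies between $f_{\rho,\tau}(x)$ and $f_j(x)$, (4.2) gives $D_j\ge(b/q)\int r_j^q\,d\rho_X$. Therefore
$$
\rho_X\{r_j>e_{j+1}\}\le CD_j/e_j^q.\tag{4.7}
$$

**Summing the stages.** Fix $x$, and let $j$ be the first stage with $r_j(x)>e_{j+1}$. By induction, $[f_{\rho,\tau}]_l(x)=f_{\rho,\tau}(x)$ and $|f_l(x)-f_{\rho,\tau}(x)|\le e_{l+1}$ for all $l<j$. The corrections from stage $j$ on total at most $2e_j$, so $|f_J(x)-f_{\rho,\tau}(x)|\le3e_j$. If there is no such stage, the error at $x$ is at most $e_{J+1}\le2\delta$.

Write $\Phi(f)=\int|f|^{q-1}d\rho_X$. From (4.7), (4.6) and (4.4) we obtain
$$
\mathbf E\,\Phi(f_J-f_{\rho,\tau})\le(2\delta)^{q-1}+C\sum_{j=1}^J\frac{\mathbf ED_j}{e_j}\le C\delta^{q-1}.\tag{4.8}
$$

**The kernel expansion.** Reserve a further block $I_0$ of $k_0=\lfloor k/2\rfloor$ indices, disjoint from the others, and make all its points support vectors. Put $\hat\Phi(f)=k_0^{-1}\sum_{i\in I_0}|f(x_i)|^{q-1}$. Let $f_{\mathbf z}$ minimize $\hat\Phi(f-f_J)$ over $B_R\cap\operatorname{span}\{K_{x_i}:i\in I_0\}$. By Lemma 3.1 the whole algorithm is stable, and it has at most $k$ support vectors.

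The orthogonal projection of $f_{\rho,\tau}$ onto this span is feasible, and it agrees with $f_{\rho,\tau}$ at the reserved points. These points are independent of $f_J$. Using $|a+a'|^{q-1}\le2^{q-1}(|a|^{q-1}+|a'|^{q-1})$ and (4.8), we get
$$
\mathbf E\,\hat\Phi(f_{\mathbf z}-f_{\rho,\tau})\le C\,\mathbf E\,\hat\Phi(f_J-f_{\rho,\tau})\le C\delta^{q-1}.\tag{4.9}
$$

Let $\mathcal G$ be a minimal $\delta$-net of $B_R$ in $C(X)$. The functions $|g-f_{\rho,\tau}|^{q-1}$, $g\in\mathcal G$, are bounded by a constant $V$. Since $e^{-t}\le1-t/2$ on $[0,1]$,
$$
\mathbf E\exp\Big\{\frac{k_0}{2V}\big(\Phi(g-f_{\rho,\tau})-2\hat\Phi(g-f_{\rho,\tau})\big)\Big\}\le1.
$$
It follows that
$$
\mathbf E\max_{g\in\mathcal G}\big(\Phi(g-f_{\rho,\tau})-2\hat\Phi(g-f_{\rho,\tau})\big)\le\frac{2V\log|\mathcal G|}{k_0}\le C\delta^{q-1}.
$$
Apply this to an element of $\mathcal G$ within $\delta$ of $f_{\mathbf z}$ and use (4.9). This proves (2.9). $\square$

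For Sobolev kernels the selections can be made locally, among a bounded number of constants. This makes the algorithm efficient and removes condition (2.3).

*Proof of Theorem 2.3.* We may assume $p<\infty$, replacing $p=\infty$ by a sufficiently large finite value.

**Local polynomials.** Let $\mathcal P$ be the space of polynomials of total degree less than $\sigma$, and let $D$ be its dimension. Fix $D$ interior points of the unit cube at which interpolation from $\mathcal P$ is uniquely solvable, and call them *nodes*. There is $\Lambda\ge1$ such that $\|P\|_\infty\le\Lambda\max_\xi|P(\xi)|$ on $\mathcal P$, where $\xi$ runs over the nodes.

Put $\gamma=1/(8\Lambda)$. Since $\mathcal P$ is finite-dimensional, we can surround the nodes by disjoint small cubes such that, on the cube $A$ around the node $\xi_A$,
$$
|P(x)-P(\xi_A)|\le\gamma\|P\|_\infty,\qquad x\in A,\ P\in\mathcal P.\tag{4.10}
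$$

Divide $X$ into $N^n$ congruent cells $Q$, with $N=\lceil\delta^{-1/\sigma}\rceil$. Transfer the nodes and node cubes to each cell by scaling. Then $N^n\le2^n\delta^{-s}$, and $\rho_X(A)\ge cN^{-n}$ for every node cube.

Write $\|\cdot\|_Q$ for the supremum norm on $Q$, and put $\alpha_Q(f)=\min_{P\in\mathcal P}\|f-P\|_Q$. The Bramble–Hilbert lemma and the Sobolev embedding [20, Chapter 4] give $\alpha_Q(f)\le CN^{n/2-\sigma}|f|_{W_2^\sigma(Q)}$. As $p^*\le2$,
$$
N^{-n}\sum_Q\alpha_Q(f)^{p^*}\le C\delta^{p^*}\|f\|_K^{p^*}.\tag{4.11}
$$

**The stages.** In each cell start with $P_0=0$. At stage $j$, for each node cube $A$ of the cell, apply Theorem 2.6 to the points of $I_j$ with $x_i\in A$. Use $k_j=\lfloor w_jk/(DN^n)\rfloor$ support vectors and the losses
$$
\ell_v(x,y)=\frac12+\frac{\psi_\tau(P_{j-1}(x)+v-y)-\psi_\tau(P_{j-1}(x)-y)}{4e_j},\qquad v\in\gamma e_j\mathbb Z\cap[-2e_j,2e_j].
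$$
There are at most $4/\gamma+1$ candidates. Let $\hat v_A$ be the selected one, and define $P_j\in\mathcal P$ by $P_j(\xi_A)=P_{j-1}(\xi_A)+\hat v_A$. We always have $\|P_j-P_{j-1}\|_Q\le2\Lambda e_j$. All these calls together use at most $k/2$ support vectors and polynomially many expected operations.

**The probability of a failed call.** Let $b_A$ be the $\rho_X$-average of $b_x$ over $A$, and put
$$
t_{A,j}=\frac{b_A(\gamma e_j)^q}{8e_j}\le1.
$$
Say that the call *fails* if its error $\Delta$ in Corollary 3.3, for $\rho$ conditioned on $x\in A$, exceeds $t_{A,j}$.

By (4.3), $k_j\ge cw_j\delta^{1-q}$. The number $m'$ of input points is binomial with mean at least $cw_j\delta^{2-2q}$, and $\mathbf Ee^{-m't^2/8}\le e^{-t^2\mathbf Em'/16}$ for $0\le t\le1$. With $S=w_jb_A\zeta_j^{q-1}$, bound (3.3) shows that the call fails with probability at most $C(e^{-cS}+e^{-cS^2})\le CS^{-p}$. By Jensen's inequality this is at most
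$$
Cw_j^{-p}\zeta_j^{-p(q-1)}N^n\int_Ab_x^{-p}\,d\rho_X.\tag{4.12}
$$

**One successful stage halves the error.** Fix $Q$. Let $P^*\in\mathcal P$ be a best approximation to $f_{\rho,\tau}$ on $Q$, and put $\alpha=\alpha_Q(f_{\rho,\tau})$. Then $\|P_0-P^*\|_Q\le2=e_1$. We claim that if
$$
\|P_{j-1}-P^*\|_Q\le e_j,\qquad\alpha\le\gamma e_j,
$$
and no call in $Q$ fails at stage $j$, then $\|P_j-P^*\|_Q\le e_{j+1}$.

Fix $A$ and put $v^*=(P^*-P_{j-1})(\xi_A)\in[-e_j,e_j]$. By (4.10),
$$
|f_{\rho,\tau}(x)-P_{j-1}(x)-v^*|\le2\gamma e_j,\qquad x\in A.
$$
Suppose that a candidate $v$ exceeds $v^*+4\gamma e_j$. Then $v'=v-\gamma e_j$ is also a candidate, and $P_{j-1}+v'\ge f_{\rho,\tau}+\gamma e_j$ on $A$. By (4.1) and (4.2), the conditional mean of $\ell_v-\ell_{v'}$ is at least $2t_{A,j}$. So selecting $v$ would be a failure. The same argument applies to $v<v^*-4\gamma e_j$. Hence $|\hat v_A-v^*|\le4\gamma e_j$ at every node, and $\|P_j-P^*\|_Q\le4\gamma\Lambda e_j=e_{j+1}$, as claimed.

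**Summing the stages.** Let $j$ be the first stage at which $\alpha>\gamma e_j$ or a call in $Q$ fails, with $j=J+1$ if there is none. By the claim,
$$
\|P_J-P^*\|_Q\le e_j+2\Lambda\sum_{l\ge j}e_l\le5\Lambda e_j.
$$
Denote the final polynomial by $P^Q$. We use (4.12), the bound $e_j\le4\zeta_j\delta$, and (4.4) with $a'=p(q-1)-p^*>0$. They give
$$
\mathbf E\|P^Q-f_{\rho,\tau}\|_Q^{p^*}\le C\alpha^{p^*}+C\delta^{p^*}\Big(1+N^n\int_Qb_x^{-p}\,d\rho_X\Big).
$$
Averaging over the cells and applying (4.11), we obtain
$$
\mathbf E\,N^{-n}\sum_Q\|P^Q-f_{\rho,\tau}\|_Q^{p^*}\le C\delta^{p^*}.\tag{4.13}
$$

**The kernel expansion.** In each node cube $A$ that contains a sample point, make the one of smallest index a support vector, and denote its input by $x_A$. This adds at most $DN^n\le k/2$ points. Let $f_{\mathbf z}$ solve the convex program
$$
\min\Big\{\sum_Q\sum_{A\subset Q}|f(x_A)-P^Q(x_A)|^{p^*}:\ f\in B_R\cap\operatorname{span}\{K_{x_A}\}\Big\},
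$$
where only occupied node cubes appear. The resulting algorithm is stable by Lemma 3.1.

Put $g=f_{\mathbf z}-f_{\rho,\tau}$, so that $\|g\|_K\le2R$. Comparison with the orthogonal projection of $f_{\rho,\tau}$ onto the span gives
$$
\sum_A|g(x_A)|^{p^*}\le2^{p^*}D\sum_Q\|P^Q-f_{\rho,\tau}\|_Q^{p^*}.\tag{4.14}
$$
If every node cube of $Q$ is occupied, (4.10) gives $\|P\|_Q\le2\Lambda\max_{A\subset Q}|P(x_A)|$ for $P\in\mathcal P$. Consequently,
$$
\|g\|_Q\le2\Lambda\max_{A\subset Q}|g(x_A)|+3\Lambda\alpha_Q(g).
$$
A given cell has an unoccupied node cube with probability at most $D\exp(-c\delta^{2-2q})\le C\delta^{p^*}$, and in that case we use $\|g\|_\infty\le C$. Since $\rho_X(Q)\le CN^{-n}$, the bounds (4.11), (4.13) and (4.14) yield (2.5). $\square$

## 5. Bounding the Number of Support Vectors from Below

The lower bounds come from deleting points at random until several distributions look the same. A stable algorithm notices the deletion only if a support vector is hit.

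**Lemma 5.1.** *Let $M\ge2$ and $0<\eta\le1/2$. Let $\rho_1,\dots,\rho_M$ be probability measures and $\nu$ a measure with*
$$
(1-\eta)\rho_a\le\nu\le\rho_a,\qquad a=1,\dots,M.\tag{5.1}
$$
*Let $O_1,\dots,O_M$ be disjoint sets of outputs. Suppose that under each $\rho_a$ a stable algorithm satisfies $\operatorname{Prob}\{\mathcal A(\mathbf z)\in O_a\}\ge3/4$ and $\mathbf E|T(\mathbf z)|\le k$. Then, whatever the sample size,*
$$
k\ge\frac{\log M}{6\eta}.\tag{5.2}
$$

*Proof.* Draw $\mathbf z$ from $\rho_a^m$. Keep each index $i$ independently with probability $(d\nu/d\rho_a)(z_i)\ge1-\eta$, and let $I$ be the set of kept indices. Each index is absent with probability $1-\nu(Z)$, and otherwise its point has law $\nu/\nu(Z)$. So the law of $\mathcal A(\mathbf z_I)$ does not depend on $a$.

Given $\mathbf z$ and the seed, $T(\mathbf z)\subseteq I$ has probability at least $(1-\eta)^{|T(\mathbf z)|}$, and on this event $\mathcal A(\mathbf z_I)=\mathcal A(\mathbf z)$. The conditional mean of $|T(\mathbf z)|$ given $\mathcal A(\mathbf z)\in O_a$ is at most $4k/3$. By Jensen's inequality,
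$$
\operatorname{Prob}\{\mathcal A(\mathbf z_I)\in O_a\}\ge\tfrac34(1-\eta)^{4k/3}\ge\tfrac34e^{-8\eta k/3}.
$$
The left sides sum to at most $1$. Hence $8\eta k/3\ge\log(3M/4)\ge\frac12\log M$, which implies (5.2). $\square$

We shall use two standard facts [21, Chapter 2]. The Varshamov–Gilbert bound says that, for $d\ge8$, the cube $\{0,1\}^d$ contains at least $2^{d/8}$ points at mutual Hamming distance at least $d/8$. Fano's inequality says that if $M$ laws each have Kullback–Leibler divergence at most $H$ from a fixed law, then no rule identifies them with average probability greater than $(H+\log2)/\log M$.

*Proof of Theorem 2.4.*

**The quantile functions.** Fix a nonzero $\varphi\in C_c^\infty((0,1)^n)$ with $0\le\varphi\le1$. Divide $X$ into $N^n\ge16$ congruent cells, and let $\varphi_Q$ be the copy of $\varphi$ scaled to the cell $Q$. Put
$$
h=c_1N^{-\sigma},\qquad f_\omega=h\sum_Q\omega_Q\varphi_Q,\qquad\omega\in\{0,1\}^{N^n}.
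$$
For a small enough constant $c_1$ we have $h\le1/2$ and $\|f_\omega\|_K\le R$. Let $\Omega$ be a Varshamov–Gilbert set. Distinct $f_\omega$ with $\omega\in\Omega$ are at $L^{p^*}$ distance at least a constant times $h$. So for a small constant $c_2$ the sets $O_\omega=\{f:\|f-f_\omega\|_{L^{p^*}}<c_2h\}$ are disjoint.

**The conditional distributions.** For $x\in Q$ put $v=h\varphi_Q(x)$. Let $W$ have distribution function $u^{q-1}$ on $[0,1]$. Let $\mu_-$ be the law of $-W/2$ and $\mu_+$ the law of $v+W/2$. Let $\mu_0$ be the equal mixture of the laws of $vW/2$ and $v-vW/2$. With $\bar\tau=\min\{\tau,1-\tau\}$ and $\kappa=\bar\tau v^{q-1}/2$, define
$$
\rho_\omega(\cdot|x)=\begin{cases}\tau\mu_-+\kappa\mu_0+(1-\tau-\kappa)\mu_+,&\omega_Q=0,\\[2pt](\tau-\kappa)\mu_-+\kappa\mu_0+(1-\tau)\mu_+,&\omega_Q=1.\end{cases}\tag{5.3}
$$
These laws have no atoms and are supported in $[-1,1]$. Their $\tau$-quantiles are $0$ and $v$ respectively, that is, $f_\omega(x)$.

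We check the noise conditions when $\omega_Q=0$; the other case is its mirror image. The interval $(-u,0)$ has mass $\tau\min\{2u,1\}^{q-1}$. The mass of $(0,u)$ satisfies the following bounds:

- it equals $\bar\tau(2u)^{q-1}/4$ for $u\le v/2$;
- it is at least $\kappa/2\ge\bar\tau(u/2)^{q-1}/4$ for $v/2\le u\le2v$;
- it is at least $(\bar\tau/2)\min\{u,1\}^{q-1}$ for $u\ge2v$;
- it is at most $\kappa+(2u)^{q-1}\le2(2u)^{q-1}$ for $u\ge v/2$.

Thus, with the uniform marginal, $\rho_\omega\in\mathcal M$ for suitable $b,B$ depending only on $q$ and $\tau$.

**The two constraints.** Let $\nu$ be the measure obtained by integrating $(\tau-\kappa)\mu_-+\kappa\mu_0+(1-\tau-\kappa)\mu_+$ against the uniform marginal. It satisfies (5.1) with $\eta=h^{q-1}/2$. In particular $|d\rho_\omega/d\rho_{\omega'}-1|\le2\eta$, so the Kullback–Leibler divergence between any two of the sample laws is at most $4m\eta^2$.

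Suppose that $f_{\mathbf z}\in O_\omega$ with probability at least $3/4$ under every $\rho_\omega$, $\omega\in\Omega$. Lemma 5.1 and Fano's inequality give, respectively,
$$
k\ge cN^nh^{1-q}\ge c'N^{\sigma(q-1+s)},\qquad m\ge cN^nh^{2-2q}\ge c'N^{\sigma(2q-2+s)}.
$$
Together these imply $N^{-\sigma}\ge c_3\delta_{m,k}$ for a constant $c_3>0$. This is false for $N=\lceil C_1\delta_{m,k}^{-1/\sigma}\rceil$ with a large constant $C_1$. For this $N$, some $\rho_\omega$ therefore gives error at least $c_2h$ with probability at least $1/4$. Since $h$ is at least a constant times $\delta_{m,k}$, (2.6) follows. $\square$

It remains to treat classification.

*Proof of Theorem 2.7.* We use the following classical facts about VC dimension $d$ and a sample of size $l\ge d$; see [22, Chapters 3–5].

1. The class induces at most $(el/d)^d$ labelings of the sample.
2. Given $g\in\mathcal C$, the largest probability of disagreement with $g$, among members of $\mathcal C$ that agree with it on the sample, has expectation at most $C(d/l)\log(el/d)$.
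3. The largest deviation between empirical and true error over $\mathcal C$ has expectation at most $C\sqrt{d/l}$.
4. Every learning algorithm has expected excess error at least $c\sqrt{d/l}$ for some distribution.

For the upper bound, make the points with indices at most $k_0=\lfloor k/2\rfloor$ support vectors. Choose one member of $\mathcal C$ for each labeling that $\mathcal C$ induces on them. Apply Theorem 2.6 to the misclassification losses of these representatives, on the remaining $m-k_0\ge m/2$ points, with $k-k_0$ support vectors. This algorithm is stable by Lemma 3.1.

By fact 2, passing to the representatives costs at most $C(d/k)\log(ek/d)$ in expectation. By fact 1 and Theorem 2.6, so does the selection. By fact 3, passing from empirical to true error costs at most $C\sqrt{d/m}$. This proves (2.11).

For the lower bound, fact 4 supplies the term $\sqrt{d/m}$. For the other term, let the marginal be uniform on a shattered set $\{\xi_1,\dots,\xi_d\}$, and put $\eta=d/(100k)$. For $\omega\in\{0,1\}^d$, let the label at $\xi_j$ equal $\omega_j$ with probability $1/2+\eta/4$. The measure giving each label conditional mass $1/2-\eta/4$ satisfies (5.1).

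Take a Varshamov–Gilbert set $\Omega$, or two antipodal points if $d<8$. Let $O_\omega$ consist of the classifiers that differ from $\omega$ at fewer than $d/16$ of the points $\xi_j$. These sets are disjoint, and
$$
\frac{\log|\Omega|}{6\eta}\ge\frac{100\log2}{48}\,k>k.
$$
By Lemma 5.1, for some $\omega$ the output lies outside $O_\omega$ with probability at least $1/4$. Each disagreement adds $\eta/(2d)$ to the error. Hence the expected excess error is at least $\eta/128=d/(12800k)$. $\square$
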